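# Multiway Spectral Graph Partitioning by Exit Times: Dimension-Free Cheeger Inequalities and a Seeded Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partitioning of a connected, weighted, undirected graph into exactly $k$ parts is studied, with no assumption of a spectral gap. The cost of a part is taken to be its exit rate, the reciprocal of the expected time that a random walk needs to leave it from the most favorable starting node. Let $\mu_1\le\dots\le\mu_k$ be the smallest eigenvalues of the normalized Laplacian. It is shown that some $k$-partitioning has all exit rates $O(\mu_k)$, and that the Euclidean norm of its rates is $O(L_k)$, where $L_k=(\sum_{i\le k}\mu_i^2)^{1/2}$ is Eldén's distance to $k$-partitionability. The constants are universal, which is impossible for conductance or Dirichlet eigenvalues. It is also shown that there are $k$ disjoint sets in which the expected exit time is $\Omega(1/\mu_k)$ from a fraction $k^{-14}$ of the volume. This implies the recent sharp higher-order Cheeger inequality. Finally, a randomized algorithm computes $k$ parts with one seed each, such that on average at most $11t\sum_{i\le k}\mu_i$ of the walks from the seeds leave their parts within a prescribed number $t$ of steps.

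**Running title:** Spectral Partitioning by Exit Times

## 1 Introduction

Let $\mathcal G$ be an undirected graph on $n$ nodes, whose normalized Laplacian has the eigenvalues $0=\mu_1\le\dots\le\mu_n$. Multiway spectral partitioning rests on the expectation that $k$ small eigenvalues reveal $k$ loosely coupled subgraphs. Eldén [7] measures the distance of $\mathcal G$ to having $k$ components by
$$L_k=\Big(\sum_{i=2}^k\mu_i^2\Big)^{1/2}.$$
He introduces a general notion of *cut function*, gives two examples $\Psi^{\rm cut}$ and $\Phi^{\rm cut}$, and shows that both are bounded below by $L_k$. To justify the spectral approach one needs the opposite inequality. In [7] it is obtained only approximately, when the eigenvectors are already close to rotated indicator vectors.

Ideally the cost of the best partitioning would be at most a universal constant times $L_k$. For $\Psi^{\rm cut}$ and $\Phi^{\rm cut}$ this is false (Section 5). A similar obstruction appears in the higher-order Cheeger inequality. In its sharp form, due to Li [14], it gives $k$ disjoint sets of conductance $O(\sqrt{\mu_k\log k})$, and the logarithm cannot be removed.

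These costs all describe a random walk that starts in equilibrium inside a part. The present paper is based on the observation that the dependence on $k$ comes entirely from this choice of start. We let the walk start deep inside the part $S$, and define the *exit rate* $\gamma(S)$ as the reciprocal of the largest expected exit time. Our main result, Theorem 4.1, is that every connected graph has, for every $2\le k\le n$, a partitioning $S_1,\dots,S_k$ with
$$\max_i\gamma(S_i)\le c_1\mu_k,\qquad \Big(\sum_{i=1}^k\gamma(S_i)^2\Big)^{1/2}\le 2c_1L_k, \tag{1}$$
where $c_1$ is universal. There is no square root, no factor depending on $k$ or $n$, and no loss in the number of parts.

The good starting nodes need not be exceptional. Theorem 4.2 gives $k$ disjoint sets, in each of which they make up a fraction $k^{-14}$ of the volume. Li's inequality follows from this in a few lines, and its $\log k$ arises as the logarithm of that fraction.

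The paper is organized as follows. Notation is fixed in Section 2, and the elementary case $k=2$ is recalled in Section 3. The main theorems are stated in Section 4.1 and proved in Sections 4.2–4.4. In Section 4.5 we give a simple algorithm, for which an averaged form of (1) holds with a small constant. Its analysis uses a sharp inequality for the singular values of a stochastic matrix. The examples in Section 5 show in what sense the results are best possible, and Section 6 contains conclusions.

Higher-order Cheeger inequalities were first proved by Lee, Oveis Gharan and Trevisan [13] and by Louis, Raghavendra, Tetali and Vempala [15], with either a polynomial loss in $k$ or fewer than $k$ sets. Lau [12] obtained a polylogarithmic loss for exactly $k$ sets. Li [14] proved the sharp bound, and reports that Lau found it independently. Relations between $\mu_2$ and hitting times are classical, see [1] and the recent work of Hermon [9]. For general $k$, Bovier, Eckhoff, Gayrard and Klein [2] identify small eigenvalues with inverse mean exit times, assuming that the chain is metastable with well separated time scales. We know of no earlier bound of the type (1) for arbitrary graphs. The tools that we borrow are credited where they are used.

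## 2 Notation and Preliminaries

Let $B$ be the symmetric, nonnegative adjacency matrix of $\mathcal G$. Loops are allowed. Unless otherwise stated, $\mathcal G$ is connected and $2\le k\le n$. The node set is $\mathcal V$, the degrees are $d_x=\sum_yb_{xy}$, and $D=\operatorname{diag}(d)$. We put
$$A=D^{-1/2}BD^{-1/2},\qquad P=D^{-1}B,\qquad \Delta=I-P .$$
Both $I-A$ and $\Delta$ have the eigenvalues $\mu_i$. For functions on $\mathcal V$ we use $\langle f,g\rangle=\sum_xd_xf(x)g(x)$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The volume of a set is $\operatorname{Vol}(S)=\sum_{x\in S}d_x$, and $P_S$ is the principal submatrix indexed by $S$.

Let $\tau_S$ be the first time at which the random walk with transition matrix $P$ is outside $S$. For a nonempty proper subset $S$ define
$$u_S(x)=\mathbb E_x\tau_S,\qquad \gamma(S)=\frac1{\max_xu_S(x)} .$$
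The function $u_S$ vanishes outside $S$ and equals $(I-P_S)^{-1}\mathbf 1$ on $S$. Thus $1/\gamma(S)$ is the largest row sum of the nonnegative matrix $(I-P_S)^{-1}$. We have $\Delta u_S=1$ on $S$ and $\Delta u_S\le0$ outside $S$. Enlarging a set cannot increase its rate.

**Lemma 2.1.** *If $g\le0$ outside $S$ and $\Delta g\le1$ on $S$, then $g\le u_S$.*

*Proof.* The restriction of $g$ to $S$ satisfies $(I-P_S)g\le\mathbf 1$. Multiply by $(I-P_S)^{-1}\ge0$. ∎

A stochastic matrix $K$ is called *reversible* if $w_{xy}=d_xK_{xy}$ is symmetric. For such a matrix we write
$$K(x,S)=\sum_{y\in S}K_{xy},\qquad w(R,S)=\sum_{x\in R,\,y\in S}w_{xy},\qquad \phi_K(S)=\frac{w(S,S^c)}{\operatorname{Vol}(S)} .$$
The usual conductance is $\phi_P$. For a scalar or vector valued function $F$ put
$$\mathcal E_S(F)=\tfrac12\sum_{x,y\in S}w_{xy}|F(x)-F(y)|^2,\qquad \mathcal E=\mathcal E_{\mathcal V}.$$
For scalar $f$ we have $\mathcal E(f)=\langle f,(I-K)f\rangle$. We use two standard forms of Cheeger's inequality, see [13, Lemma 2.2] and [4].

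* **(C1)** If $f\ne0$, then the support of $f$ contains a nonempty set $S$ with $\phi_K(S)^2\le2\mathcal E(f)/\langle f,f\rangle$.
* **(C2)** Suppose that $w(S_1,S_2)\ge a\min(\operatorname{Vol}(S_1),\operatorname{Vol}(S_2))$ for every splitting of $S$ into two sets. Then $\mathcal E_S(f)\ge\frac{a^2}2\sum_{x\in S}d_xf(x)^2$ whenever $\sum_{x\in S}d_xf(x)=0$.

Statement (C2) is the ordinary inequality for the graph on $S$ in which outgoing edges have been turned into loops.

## 3 Exit Times and Spectral 2-partitioning

Let $\Delta f=\mu_2f$, $f\neq0$, and split the nodes into $S_1=\{f>0\}$ and $S_2=\{f\le0\}$. Lemma 2.1 applies to $S_1$ and $g=f/(\mu_2\max f)$. In the same way it applies to $S_2$ with $-f$ in place of $f$. Therefore
$$\gamma(S_1)\le\mu_2,\qquad\gamma(S_2)\le\mu_2 .$$

> *Each side of the Fiedler cut holds a suitably started walk for an expected time of at least $1/\mu_2$.*

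For $k>2$ the sign patterns of the eigenvectors overlap, and they do not supply $k$ disjoint sets. We will see that the statement nevertheless remains true, up to a universal constant.

## 4 Multiway Spectral Partitioning

### 4.1 A Cut Function

For a $k$-partitioning $S_1,\dots,S_k$ define
$$\Theta^{\rm cut}=\Big(\sum_{i=1}^k\gamma(S_i)^2\Big)^{1/2},$$
and let $\Theta^{\rm cut}_{\mathcal G}$ be its minimum over all $k$-partitionings. The definition extends to disconnected graphs, where $\gamma(S)=0$ exactly when $S$ contains a component. Hence $\Theta^{\rm cut}_{\mathcal G}=0$ exactly when there are at least $k$ components, and $\Theta^{\rm cut}$ is a cut function in the sense of [7].

**Theorem 4.1.** *There is a universal constant $c_1$ such that every connected graph has, for each $2\le k\le n$, a $k$-partitioning with*
$$\gamma(S_i)\le c_1\,\mu_{k+1-\lceil i/4\rceil},\qquad i=1,\dots,k. \tag{2}$$
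*In particular, this partitioning satisfies*
$$\max_i\gamma(S_i)\le c_1\mu_k,\qquad \Theta^{\rm cut}\le2c_1L_k,\qquad\sum_{i=1}^k\gamma(S_i)\le4c_1\sum_{i=1}^k\mu_i .$$

The three consequences hold because each index occurs at most four times on the right of (2). Theorem 4.1 will be derived from the following result, which also controls the volume of the good starting nodes.

**Theorem 4.2.** *There is a universal constant $c_0>0$ such that every connected graph has, for each $2\le k\le n$, disjoint nonempty sets $S_1,\dots,S_k$ with*
$$\operatorname{Vol}\{x:\ u_{S_i}(x)\ge c_0/\mu_k\}\ \ge\ k^{-14}\operatorname{Vol}(S_i),\qquad i=1,\dots,k .$$

> *If $k$ eigenvalues are small, then $k$ disjoint regions hold the walk for a time of order at least $1/\mu_k$, however large $k$ is.*

Before turning to the proofs we relate $\Theta^{\rm cut}$ to the cut function of [7],
$$\Phi^{\rm cut}_{\mathcal G}=\min_\Phi\|I-\Phi^TA\Phi\| .$$
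Here $\Phi$ ranges over the nonnegative $n\times k$ matrices with orthonormal columns, which form the closure of the set used in [7]. Let $\mu(S)$ be the smallest eigenvalue of $I-A_S$, the Dirichlet eigenvalue of $S$.

**Proposition 4.3.** *With $\omega=\operatorname{Vol}(\mathcal V)/\min_xd_x$,*
$$\frac{\Theta^{\rm cut}_{\mathcal G}}{2c_1}\ \le\ L_k\ \le\ \Phi^{\rm cut}_{\mathcal G}\ \le\ (4+\log\omega)\,\Theta^{\rm cut}_{\mathcal G}. \tag{3}$$

*Proof.* The first inequality is part of Theorem 4.1. The second is from [7], and follows from eigenvalue interlacing.

For the third, note that $P_S$ is self-adjoint with norm $1-\mu(S)$. Thus
$$\mathbb P_x(\tau_S>s)=(P_S^s\mathbf 1)(x)\le\sqrt\omega\,(1-\mu(S))^s .$$
Sum over $s\ge0$, bounding the first $\lceil\log\omega/(2\mu(S))\rceil$ terms by 1. This gives $\mu(S)\le(2+\frac12\log\omega)\gamma(S)$.

Given a partitioning, let the columns of $\Phi$ be nonnegative unit Perron vectors of the blocks $A_{S_i}$. The matrix $\Gamma=I-\Phi^TA\Phi$ is positive semidefinite, has diagonal elements $\mu(S_i)$, and is nonpositive off the diagonal. If $\bar z$ is the vector of absolute values of $z$, then
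$$z^T(2\operatorname{diag}\Gamma-\Gamma)z\ge\bar z^T\Gamma\bar z\ge0 .$$
So $0\preceq\Gamma\preceq2\operatorname{diag}\Gamma$, and $\|\Gamma\|\le2(\sum_i\mu(S_i)^2)^{1/2}$. ∎

### 4.2 Traps and Cells

In this subsection $K$ is any reversible stochastic matrix. Later it will represent a large number of steps of $P$. We fix the constants
$$\eta=10^{-20},\qquad N=2\cdot10^5,\qquad\kappa=\eta^2/12800,\qquad\varepsilon=\kappa\eta .$$
They are not optimized. They are chosen so that
$$100\,\eta N^2\le10^{-7},\qquad\frac{\log(2/\eta)}{N-1}\le\frac1{3200}. \tag{4}$$

A nonempty set $S$ is a *trap* if
$$\operatorname{Vol}\{x\in S:\ K(x,S)\ge0.9\}\ge k^{-13}\operatorname{Vol}(S).$$
It is a *cell* if $\phi_K(S)\le1/20$ and
$$\kappa\sum_{x\in S}d_xf(x)^2\le\mathcal E_S(f)\qquad\text{whenever }\sum_{x\in S}d_xf(x)=0. \tag{5}$$
If $\phi_K(S)\le1/20$, then by Markov's inequality $K(x,S)\ge0.9$ on at least half of the volume of $S$. Every such set, and in particular every cell, is therefore a trap.

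**Proposition 4.4.** *If $\mathcal E(f)\le\varepsilon\langle f,f\rangle$ for all $f$ in a subspace of dimension $k$, then there are $k$ disjoint traps.*

The difficulty is to obtain exactly $k$ sets. We will use two kinds of traps. A cell can be removed from the problem at the price of one linear constraint, an idea that also underlies the dimension count in [14]. The other traps carry so little spectral mass that they can be removed without any constraint.

The next two lemmas show that a trap of one of these kinds is always available. Call a pair of nonempty sets $C\subseteq R$ *confining* if

* $\operatorname{Vol}(C)\ge k^{-13}\operatorname{Vol}(R)$, and
* from every node of $C$, the Markov chain with matrix $K$ remains in $R$ for $N$ steps with probability at least $19/20$.

**Lemma 4.5.** *Let $F:\mathcal V\to\mathbb R^m$, $m\le k$, be nonzero, and put $\nu(S)=\sum_{x\in S}d_x|F(x)|^2$. Assume that*
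$$\sum_xd_xF(x)F(x)^T\preceq I,\qquad\mathcal E(F)\le100\,\eta\,\nu(\mathcal V).$$
*Then there is a confining pair $C\subseteq R$ in the support of $F$, with $\nu(R)\le10$ and $\max_R|F|^2\le2\min_R|F|^2$.*

The proof is given in Appendix A.

**Lemma 4.6.** *If $C\subseteq R$ is confining, then $R$ contains a cell, or a trap of volume at most $\eta\operatorname{Vol}(R)$.*

*Proof.* Let $R_0$ consist of the nodes of $R$ from which the chain remains in $R$ for $N-1$ steps with probability at least $1/2$. Then $C\subseteq R_0$. For $x\in C$, conditioning on the first step gives $\frac12K(x,R_0^c)\le\frac1{20}$. Thus $R_0$ is a trap, and we may assume that $\operatorname{Vol}(R_0)>\eta\operatorname{Vol}(R)$.

Let $r$ be the Perron eigenvalue of $K_R$. Then
$$\tfrac\eta2\operatorname{Vol}(R)\le\langle\mathbf 1,K_R^{N-1}\mathbf 1\rangle\le r^{N-1}\operatorname{Vol}(R),$$
and (4) gives $1-r\le\log(1/r)\le1/3200$. Applying (C1) to the Perron vector, extended by zero, we find $R_1\subseteq R$ with $\phi_K(R_1)\le1/40$.

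We now pass to a subset without sparse internal cuts, in the spirit of [11, 16]. Let $S$ minimize
$$J(S)=\phi_K(S)+\frac{\operatorname{Vol}(S)}{40\operatorname{Vol}(R)}$$
over the nonempty subsets of $R$. Then $\phi_K(S)\le J(R_1)\le1/20$. So $S$ is a trap, and again we may assume that $\operatorname{Vol}(S)>\eta\operatorname{Vol}(R)$.

Split $S$ into nonempty sets $S_1,S_2$ with volumes $v_1\le v_2$. By minimality,
$$0\le v_1J(S_1)+v_2J(S_2)-(v_1+v_2)J(S)=2w(S_1,S_2)-\frac{2v_1v_2}{40\operatorname{Vol}(R)} .$$
Since $v_2\ge\frac\eta2\operatorname{Vol}(R)$, we get $w(S_1,S_2)\ge\frac\eta{80}v_1$. Now (C2) gives (5), so $S$ is a cell. ∎

*Proof of Proposition 4.4.* Take a family of disjoint cells with the largest possible number $p\ge0$ of members, and let $U$ be its union. If $p\ge k$ we are done, so assume that $m=k-p\ge1$.

The subspace contains $m$ orthonormal functions whose weighted means vanish on each of the $p$ cells. Let $F_0:\mathcal V\to\mathbb R^m$ have these functions as coordinates, and put $\nu_0(S)=\sum_{x\in S}d_x|F_0(x)|^2$. Then
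$$\sum_xd_xF_0(x)F_0(x)^T=I,\qquad\nu_0(\mathcal V)=m,\qquad\mathcal E(F_0)\le\varepsilon m .$$
Summing (5) over cells and coordinates gives $\nu_0(U)\le\varepsilon m/\kappa=\eta m$.

We construct, one at a time, $m$ disjoint traps outside $U$, each of $\nu_0$-mass at most $20\eta$. Suppose that fewer than $m$ have been found. Let $H$ be the union of these traps and $U$, so that $\nu_0(H)\le21\eta m$. Put $F=F_0\mathbf 1_{H^c}$. Its mass is $\nu(\mathcal V)\ge(1-21\eta)m$, and
$$\mathcal E(F)\le2\mathcal E(F_0)+2\mathcal E(F_0\mathbf 1_H)\le2\varepsilon m+4\nu_0(H)\le86\,\eta m\le100\,\eta\,\nu(\mathcal V).$$

Lemma 4.5 gives a confining pair $C\subseteq R$ outside $H$. By the maximality of $p$, the set $R$ contains no cell. By Lemma 4.6 it contains a trap $S$ with $\operatorname{Vol}(S)\le\eta\operatorname{Vol}(R)$. Since $|F|^2$ varies by at most a factor 2 on $R$,
$$\nu_0(S)=\nu(S)\le2\eta\,\nu(R)\le20\eta .$$
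This completes the induction. Together with the cells we have $p+m=k$ disjoint traps. ∎

### 4.3 From Traps to Exit Times

For $t>0$ we use the resolvent, or PageRank matrix,
$$K=(I+t\Delta)^{-1}=(1-\alpha)\sum_{s\ge0}\alpha^sP^s,\qquad\alpha=\frac t{1+t}. \tag{6}$$
It is stochastic and reversible, and its eigenvalues are $(1+t\mu_i)^{-1}$.

*Proof of Theorem 4.2.* Take $t=\varepsilon/\mu_k$. On the span of the first $k$ eigenvectors of $\Delta$ we have $\mathcal E(f)\le t\mu_k\langle f,f\rangle=\varepsilon\langle f,f\rangle$. Let $R_1,\dots,R_k$ be the traps given by Proposition 4.4, and put
$$h_i(x)=K(x,R_i),\qquad S_i=\{h_i>1/2\},\qquad C_i=\{h_i\ge0.9\}.$$
The $S_i$ are disjoint, because $\sum_ih_i\le1$. Since $\langle h_i,\mathbf 1\rangle=\operatorname{Vol}(R_i)$, we have $\operatorname{Vol}(S_i)\le2\operatorname{Vol}(R_i)$. Hence
$$\operatorname{Vol}(C_i)\ge k^{-13}\operatorname{Vol}(R_i)\ge k^{-14}\operatorname{Vol}(S_i),$$
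and $C_i\subseteq S_i$ is nonempty.

Finally, $t\Delta h_i=\mathbf 1_{R_i}-h_i\le1$. Lemma 2.1 gives $u_{S_i}\ge t(h_i-\frac12)$, which is at least $0.4\,t$ on $C_i$. So the theorem holds with $c_0=0.4\,\varepsilon$. ∎

We now show that Theorem 4.2 contains the sharp higher-order Cheeger inequality.

**Corollary 4.7.** *The sets in Theorem 4.2 satisfy $\mu(S_i)=O(\mu_k\log k)$. Consequently they contain nonempty sets of conductance $O(\sqrt{\mu_k\log k})$, as in* [14, Theorem 1.1].

*Proof.* Let $S=S_i$, $T=c_0/\mu_k$ and $r=\lceil14\log_2k\rceil$. Consider the sets
$$S^{(j)}=\{x\in S:\ u_S(x)\ge jT/r\},\qquad j=0,\dots,r .$$
Since $\operatorname{Vol}(S^{(r)})\ge2^{-r}\operatorname{Vol}(S^{(0)})$, some $j<r$ has $\operatorname{Vol}(S^{(j+1)})\ge\frac12\operatorname{Vol}(S^{(j)})$. Put $u=u_{S^{(j)}}$. By Lemma 2.1, $u\ge u_S-jT/r$, so $u\ge T/r$ on $S^{(j+1)}$. By the Cauchy–Schwarz inequality,
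$$\mu(S)\le\frac{\langle u,\Delta u\rangle}{\langle u,u\rangle}=\frac{\langle u,\mathbf 1\rangle}{\langle u,u\rangle}\le\frac{\operatorname{Vol}(S^{(j)})}{\langle u,\mathbf 1\rangle}\le\frac{2r}T .$$
(The use of $u$ as a test function goes back to Pólya.) Now apply (C1) with $K=P$. ∎

### 4.4 Combining Different Time Scales

Theorem 4.2 bounds all rates in terms of $\mu_k$. This does not suffice for (2), since most of the eigenvalues may be much smaller. We therefore apply the theorem for every number of sets up to $k$, and merge the resulting families.

Define the *interior* of a nonempty proper set $S$ by
$$S^\circ=\{x:\ \gamma(S)\,u_S(x)>2/3\}.$$
It is a nonempty subset of $S$.

**Lemma 4.8.** *We have $\gamma(S^\circ)\le3\gamma(S)$. If $R^\circ\cap S^\circ\neq\emptyset$, then $\gamma(R\cap S)<3(\gamma(R)+\gamma(S))$.*

*Proof.* For the first statement, apply Lemma 2.1 to $S^\circ$ and $u_S-2/(3\gamma(S))$.

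For the second, put $g=\gamma(R)u_R+\gamma(S)u_S-1$. Then $g\le0$ outside $R\cap S$, and $\Delta g\le\gamma(R)+\gamma(S)$. Lemma 2.1 gives $g\le(\gamma(R)+\gamma(S))\,u_{R\cap S}$. On $R^\circ\cap S^\circ$ we have $g>1/3$. ∎

For $2\le m\le n$, let $\theta_m$ be the smallest possible value of the largest rate among $m$ disjoint nonempty sets. One partitioning turns out to be nearly optimal for many $m$ at once.

**Proposition 4.9.** *There is a $k$-partitioning whose rates $\gamma_1\ge\dots\ge\gamma_k$ satisfy*
$$\gamma_{4j+1}\le27\,\theta_{k-j},\qquad0\le j\le(k-1)/4 .$$

*Proof.* Put $\theta=\theta_k$. Call a set *divisible* if it contains two disjoint nonempty sets with rates less than $\theta$. Call an index $j$ in the stated range *slow* if $\theta_{k-j}\le\theta/6$.

*Step 1: selection of slow sets.* Go through all indivisible sets of rate at most $\theta/6$, in order of nondecreasing rate. Accept a set if its interior is disjoint from the interiors of those already accepted. Let $\mathcal R$ be the family of interiors of the accepted sets, and let $p$ be its size. Its members are disjoint and have rates at most $\theta/2$, so $p<k$. We claim that for every slow $j$,
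$$\text{at least $k-2j$ members of $\mathcal R$ have rate at most }3\theta_{k-j}. \tag{7}$$

Take $k-j$ disjoint sets with rates at most $\theta_{k-j}$. Fewer than $j$ of them are divisible, for otherwise we would obtain $k$ disjoint sets with rates less than $\theta$. For each indivisible set $S$ among them there is an accepted set $Q$, possibly $S$ itself, with $\gamma(Q)\le\gamma(S)$ and $Q^\circ\cap S^\circ\neq\emptyset$.

Two different sets $S,S'$ cannot have the same $Q$. Indeed, by Lemma 4.8 the disjoint sets $Q\cap S$ and $Q\cap S'$ would have rates less than $6\theta_{k-j}\le\theta$, and $Q$ would be divisible. Since $\gamma(Q^\circ)\le3\gamma(Q)$, this proves (7).

*Step 2: completion to $k$ sets.* Let $\mathcal S$ be a family of $k$ disjoint sets with rates at most $\theta$. Say that $R\in\mathcal R$ and $S\in\mathcal S$ are *linked* if $R^\circ\cap S^\circ\ne\emptyset$.

Start with the disjoint family consisting of all $R^\circ$, $R\in\mathcal R$, and all $S^\circ$ for which $S\in\mathcal S$ has no link. As long as the family has fewer than $k$ members, choose a new $R$ with at least two links, and replace $R^\circ$ by all the sets $R\cap S$ with $S$ linked to $R$. The family remains disjoint, because the members of $\mathcal R$ are disjoint and so are those of $\mathcal S$.

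If all possible replacements were made, each $R$ would contribute at least as many sets as it has links, and the family would have at least $|\mathcal S|=k$ members. So the process does reach $k$ members. It starts with at least $p$ members, and each replacement increases the size, so at most $k-p$ replacements are made.

Keep exactly $k$ members, including all the remaining sets $R^\circ$. By Lemma 4.8 all their rates are at most $9\theta/2$. Assign the uncovered nodes arbitrarily, which increases no rate.

*Step 3: counting.* If $j$ is not slow, then all rates are at most $9\theta/2\le27\theta_{k-j}$. If $j$ is slow, then (7) gives $k-p\le2j$. At least $k-4j$ of the members $R$ in (7) have therefore not been replaced, and they satisfy $\gamma(R^\circ)\le9\theta_{k-j}$. Hence $\gamma_{4j+1}\le9\theta_{k-j}$. ∎

*Proof of Theorem 4.1.* Theorem 4.2 gives $\theta_m\le\mu_m/c_0$ for $2\le m\le k$. Take the partitioning of Proposition 4.9. For given $i$ put $j=\lceil i/4\rceil-1$. Then $\gamma_i\le\gamma_{4j+1}\le27\mu_{k-j}/c_0$, which is (2) with $c_1=27/c_0$. ∎

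Reversibility of $P$ is not essential in Theorems 4.1 and 4.2, see Appendix B.

### 4.5 A Seeded Algorithm

The constant $c_1$ obtained above is very large. If we ask only that the parts be good on average, over a given time horizon, then a small constant can be achieved by a simple method.

It combines two known devices. Representative nodes are chosen by pivoted QR, as in [6] (see also [8] for node selection in Markov chain compression). The remaining nodes are then labeled by diffusion from these seeds, as in [17].

---

**Algorithm 1. Seeded $k$-partitioning.** Given $\mathcal G$, $k$ and an integer $t\ge1$, compute seeds $x_1,\dots,x_k$ and parts $S_1,\dots,S_k$.

1. Compute orthonormal eigenvectors $X\in\mathbb R^{n\times k}$ for the $k$ largest eigenvalues of $A$.
2. Perform $k$ steps of column-pivoted QR on $X^T$, drawing each pivot with probability proportional to the squared norm of its residual column. Call the pivots $x_1,\dots,x_k$.
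3. Compute the rows $p_i=e_{x_i}^T(I+t\Delta)^{-1}$. Assign each node $y$ to a part $S_i$ for which $p_i(y)$ is largest.

---

In Step 2 the normalizing sums are $k,k-1,\dots,1$, and the product of the squared residual norms of the pivots is a Gram determinant. So a set $\mathcal I$ of $k$ seeds is drawn with probability $\det(X_{\mathcal I})^2$, where $X_{\mathcal I}$ consists of the rows indexed by $\mathcal I$. This is the determinantal sampler of [10]. The distribution depends only on the subspace spanned by $X$.

**Theorem 4.10.** *Algorithm 1 returns a $k$-partitioning with $x_i\in S_i$, and*
$$\mathbb E\sum_{i=1}^k\mathbb P_{x_i}(\tau_{S_i}\le t)\ \le\ 4e\,t\sum_{i=1}^k\mu_i,$$
*where the expectation is over the choice of seeds.*

The proof rests on an inequality that holds for any stochastic matrix.

**Theorem 4.11.** *Let $M$ be a row-stochastic matrix, possibly rectangular, with $n$ rows and no zero column. Let $d\in\mathbb R^n$ be positive, put $q=M^Td$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values, padded with zeros, of*
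$$\widehat M=\operatorname{diag}(d)^{1/2}M\operatorname{diag}(q)^{-1/2}.$$
*Let $X$ consist of $k$ leading left singular vectors, and draw $\mathcal I$ with probability $\det(X_{\mathcal I})^2$. Then*
$$\mathbb E\sum_y\max_{x\in\mathcal I}M_{xy}\ \ge\ \sigma_1^2+\dots+\sigma_k^2. \tag{8}$$

*Proof.* Write $D=\operatorname{diag}(d)$. For a set $R$ of rows, the Cauchy–Binet formula gives
$$\mathbb P(\mathcal I\cap R=\emptyset)=\det(I-X_R^TX_R)\le1-\|X_R\|_2^2 .$$
Therefore
$$|X^TD^{1/2}\mathbf 1_R|^2\le\|X_R\|_2^2\operatorname{Vol}(R)\le\mathbb P(\mathcal I\cap R\ne\emptyset)\operatorname{Vol}(R).$$
For a vector $h\ge0$ write $h=\int_0^\infty\mathbf 1_{\{h>s\}}\,ds$. The triangle and Cauchy–Schwarz inequalities give
$$|X^TD^{1/2}h|^2\le\int_0^\infty\mathbb P\big(\max_{\mathcal I}h>s\big)\,ds\int_0^\infty\operatorname{Vol}\{h>s\}\,ds=\big(\mathbb E\max_{\mathcal I}h\big)\sum_xd_xh_x .$$
Let $h$ be column $y$ of $M$, so that the last sum is $q_y$. Divide by $q_y$ and sum over $y$. The left side becomes $\|X^T\widehat M\|^2=\sum_{i\le k}\sigma_i^2$. ∎

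For $k=2$ the sum over $y$ in (8) is one plus the total variation distance between two rows, and $\sigma_1=1$. So (8) extends to all $k$ the classical bound of $\sigma_2^2$ by Dobrushin's coefficient, see [5]. It is sharp for every $k$: for $M=(aI,\ (1-a)\mathbf 1)$ with $0<a<1$, both sides equal $1+(k-1)a$.

*Proof of Theorem 4.10.* Let $K$ and $\alpha$ be as in (6). If $x\neq y$, then a walk from $x$ needs at least one step to reach $y$, and so $K_{xy}\le\alpha K_{yy}<K_{yy}$. Hence $x_i\in S_i$.

Let $\zeta$ be independent of the walk, with $\mathbb P(\zeta=s)=(1-\alpha)\alpha^s$. The row vector $z=p_i-\sum_{j\ne i}p_j$ satisfies
$$z\le(1-\alpha)e_{x_i}^T+\alpha zP .$$
Its positive part $v_i$ vanishes outside $S_i$ and satisfies the same inequality. On $S_i$ we thus have $v_i\le(1-\alpha)e_{x_i}^T(I-\alpha P_{S_i})^{-1}$. Summing the elements gives
$$\sum_yv_i(y)\le\mathbb P_{x_i}(\tau_{S_i}>\zeta).$$

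At each node, $\sum_iv_i(y)\ge2\max_ip_i(y)-\sum_ip_i(y)$. It follows that
$$\sum_i\mathbb P_{x_i}(\tau_{S_i}\le\zeta)\le2\Big(k-\sum_y\max_iK_{x_iy}\Big).$$
Apply Theorem 4.11 with $M=K$. Here $q=d$, the singular values are $(1+t\mu_i)^{-1}$, and $X$ is the matrix of Step 1. We obtain
$$\mathbb E\sum_i\mathbb P_{x_i}(\tau_{S_i}\le\zeta)\le2\sum_{i=1}^k\big(1-(1+t\mu_i)^{-2}\big)\le4t\sum_{i=1}^k\mu_i .$$
Finally, $\mathbb P(\zeta\ge t)=\alpha^t\ge1/e$, so $\mathbb P_{x_i}(\tau_{S_i}\le t)\le e\,\mathbb P_{x_i}(\tau_{S_i}\le\zeta)$. ∎

## 5 Examples

**Cycle.** For the cycle on $n$ nodes, $\mu_k\le\frac12(\pi k/n)^2$. Every $k$-partitioning has a part with $m\le n/k$ nodes, and the expected exit time from that part is at most $(m+1)^2/4\le m^2$. Its rate is therefore at least $2\mu_k/\pi^2$. So the bound $\max_i\gamma(S_i)\le c_1\mu_k$ is optimal for every $k$, apart from the constant.

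**Noisy Hypercube.** Let $k\ge4$ and $\delta=\log2/\log k$. Join $x,y\in\{0,1\}^k$ by an edge whose weight is $\delta$ raised to their Hamming distance. It is known [13, Section 4.4], [14, Section 7] that
$$\mu_2=\dots=\mu_k=\frac{2\delta}{1+\delta},\qquad\phi_P(S)\ge1-\Big(\frac{\operatorname{Vol}(S)}{\operatorname{Vol}(\mathcal V)}\Big)^\delta .$$
Among $k$ disjoint sets, at least half have relative volume at most $2/k$. All nonempty subsets of these have conductance at least $1/4$, so by (C1) their Dirichlet eigenvalues are at least $1/32$. Thus $\Phi^{\rm cut}_{\mathcal G}\ge\sqrt{k/2}/32$, while $L_k\le2\delta\sqrt k$, and
$$\Phi^{\rm cut}_{\mathcal G}=\Omega(L_k\log k).$$
The same holds for $\Psi^{\rm cut}_{\mathcal G}$, which is the minimum of the same expression over fewer matrices $\Phi$. In contrast, $\Theta^{\rm cut}_{\mathcal G}=O(L_k)$.

The example also shows that the fraction $k^{-14}$ in Theorem 4.2 cannot be improved to $k^{-o(1)}$. Otherwise the proof of Corollary 4.7 would give $k$ disjoint sets with Dirichlet eigenvalues $o(\mu_k\log k)=o(1)$.

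**Expanders.** A 3-regular expander has $L_2$ bounded away from zero. It contains two disjoint balls with radius of order $\log n$, and a walk from the center of a ball needs at least that many steps to leave it. Hence $\Theta^{\rm cut}_{\mathcal G}=O(1/\log n)$ for $k=2$. The logarithm on the right of (3) is therefore necessary: the inequality between $\Theta^{\rm cut}_{\mathcal G}$ and $L_k$ is dimension-free only in the direction from eigenvalues to partitionings.

## 6 Conclusions

We have shown that the $k$ smallest eigenvalues of a connected graph always correspond to $k$ parts that retain a suitably started random walk, with universal constants and without a spectral gap. In particular, the distance $L_k$ of [7] bounds a cut function from above, up to such a constant. The logarithm in the higher-order Cheeger inequality is the price of passing from a polynomially small set of good starting nodes to a typical one.

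The constant in Theorem 4.1 is far too large for numerical use. Algorithm 1 has a small constant, but it controls only the expected sum of the escape probabilities. We do not know whether an equally simple method can guarantee (2), and we have not studied the practical performance of the algorithm.

## References

[1] D. Aldous. Some inequalities for reversible Markov chains. *J. London Math. Soc.*, 25, 1982.

[2] A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein. Metastability and low lying spectra in reversible Markov chains. *Comm. Math. Phys.*, 228, 2002.

[3] S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

[4] F. Chung. *Spectral Graph Theory*. American Mathematical Society, 1997.

[5] J. E. Cohen, Y. Iwasa, Gh. Rautu, M. B. Ruskai, E. Seneta, and Gh. Zbaganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.*, 179, 1993.

[6] A. Damle, V. Minden, and L. Ying. Robust and efficient multi-way spectral clustering. arXiv:1609.08251.

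[7] L. Eldén. Multiway spectral graph partitioning: cut functions, Cheeger inequalities, and a simple algorithm. arXiv:2302.03615.

[8] M. Fornace and M. Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918.

[9] J. Hermon. Relaxation times are stationary hitting times of large sets. arXiv:2304.05878.

[10] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probab. Surv.*, 3, 2006.

[11] R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *J. ACM*, 51, 2004.

[12] L. C. Lau. *Algorithmic Spectral Graph Theory*. Book manuscript, 2026, Theorem 7.17, as quoted in [14].

[13] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61, 2014. arXiv:1111.1055.

[14] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369.

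[15] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. In *Proc. STOC*, 2012.

[16] S. Oveis Gharan and L. Trevisan. Partitioning into expanders. arXiv:1309.3223.

[17] D. Zhou, O. Bousquet, T. N. Lal, J. Weston, and B. Schölkopf. Learning with local and global consistency. In *Advances in Neural Information Processing Systems 16*, 2004.

## Appendix A. Confining Pairs

**Proof of Lemma 4.5.** The bound on the mass of a cone and the Gaussian reduction to dimension $O(\log k)$ are ideas from [13].

Write $\nu(x)=d_x|F(x)|^2$ and $\bar\nu=\nu(\mathcal V)$. Taking the trace in the first hypothesis gives $\bar\nu\le k$. Let $h=\lceil\log_2k\rceil$, and let $G\in\mathbb R^{h\times m}$ have independent centered Gaussian elements of variance $1/h$. Define
$$Z(x)=\big(GF(x),\,|F(x)|\big)\in\mathbb R^{h+1},$$
and, for $x$ in the support of $F$,
$$R_x=\{y:\ |Z(y)-Z(x)|\le|F(x)|/8\}.$$
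The last coordinate of $Z$ shows that
$$\tfrac78|F(x)|\le|F(y)|\le\tfrac98|F(x)|,\qquad y\in R_x. \tag{9}$$
So $R_x$ lies in the support of $F$, and $|F|^2$ varies on it by at most the factor $(9/7)^2<2$.

*The mass of $R_x$.* If $|F(y)-F(x)|\le|F(x)|/2$, then the angle between $F(y)$ and $a=F(x)/|F(x)|$ is at most $\pi/6$. Thus $|F(y)|^2\le\frac43(a^TF(y))^2$. By the first hypothesis, these nodes have total mass at most $4/3$.

Any other node $y$ can belong to $R_x$ only if $v=F(y)-F(x)$ satisfies $|Gv|\le|v|/4$. We use the Chernoff bound $\mathbb P(\chi_h^2\le sh)\le(se^{1-s})^{h/2}$, valid for $0<s<1$. With $s=1/16$ it shows that this event has probability at most $2^{-h}\le1/k$. Hence $\mathbb E\,\nu(R_x)\le7/3$, and
$$\mathbb P\big(\nu(R_x)>10\big)\le7/30. \tag{10}$$

*The length of a trajectory.* Let $\xi_0,\xi_1,\dots$ be the chain with matrix $K$. For fixed $G$ put
$$\ell(x)=\mathbb E_x\sum_{s=1}^N|Z(\xi_s)-Z(\xi_{s-1})| .$$
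Since $d^TK=d^T$, the Cauchy–Schwarz inequality gives $\sum_xd_x\ell(x)^2\le2N^2\mathcal E(Z)$. Averaging over $G$, we have $\mathbb E\,\mathcal E(Z)\le2\mathcal E(F)\le200\,\eta\bar\nu$. So by (4),
$$\mathbb E\,\nu\{x:\ \ell(x)>|F(x)|/400\}\le400^2\cdot4\cdot10^{-7}\,\bar\nu=0.064\,\bar\nu. \tag{11}$$

Let $W$ be the set of nodes $x$ in the support of $F$ with $\nu(R_x)\le10$ and $\ell(x)\le|F(x)|/400$. By (10) and (11) we can fix $G$ so that $\nu(W)\ge\bar\nu/2$. For $x\in W$ put
$$C_x=\{y\in W:\ |Z(y)-Z(x)|\le|F(x)|/16\}.$$
Then $x\in C_x\subseteq R_x$. To leave $R_x$, a trajectory from $y\in C_x$ must have length more than $|F(x)|/16$ in the coordinates $Z$. Since $|F(y)|\le\frac{17}{16}|F(x)|$, the probability that this happens within $N$ steps is at most
$$\frac{16\,\ell(y)}{|F(x)|}\le\frac{17}{400}<\frac1{20}.$$

*The volume of $C_x$.* Changing the order of summation, we have
$$\sum_{x\in W}\nu(x)\frac{\nu(R_x)}{\nu(C_x)}=\sum_y\nu(y)\sum_{x\in W:\ y\in R_x}\frac{\nu(x)}{\nu(C_x)}. \tag{12}$$
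Fix $y$ in the support of $F$. By (9), the points $Z(x)$ in the inner sum lie in the ball of radius $|F(y)|/7$ around $Z(y)$. By the standard volume bound for coverings, this ball can be divided into at most $(1+72/7)^{h+1}\le12^{h+1}$ pieces of diameter at most $|F(y)|/18$.

Suppose that $x$ and $x'$ occur in the inner sum, and that their images lie in the same piece. Then (9) gives
$$|Z(x)-Z(x')|\le|F(y)|/18\le|F(x)|/16,$$
so $x'\in C_x$. Each piece therefore contributes at most 1 to the inner sum, and (12) is at most $12^{h+1}\bar\nu$.

Since $\nu(W)\ge\bar\nu/2$, some $x\in W$ has $\nu(R_x)\le2\cdot12^{h+1}\nu(C_x)$. As $|F|^2$ varies by at most a factor 2 on $R_x$, and $k\ge2$,
$$\frac{\operatorname{Vol}(R_x)}{\operatorname{Vol}(C_x)}\le4\cdot12^{h+1}\le576\,k^{\log_212}\le k^{13}.$$
The pair $C_x\subseteq R_x$ has all the required properties. ∎

## Appendix B. Directed Graphs

Let $P$ be any irreducible stochastic matrix, and let $d$ be a positive stationary vector, used to define volumes and the inner product. Following Chatterjee's definition of the spectral gap [3], let $\mu_1\le\dots\le\mu_n$ now denote the *singular values* of $D^{1/2}(I-P)D^{-1/2}$. Then Theorems 4.1 and 4.2 remain valid, with $c_0=0.3\,\varepsilon$ and $c_1=27/c_0$.

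To see this, take $t=\varepsilon/\mu_k$. The matrix $K$ in (6) is stochastic and satisfies $d^TK=d^T$, so it is a contraction for $\langle\cdot,\cdot\rangle$. On the span of the right singular vectors of $\Delta$ belonging to $\mu_1,\dots,\mu_k$,
$$\langle f,(I-K)f\rangle=t\langle f,K\Delta f\rangle\le\varepsilon\langle f,f\rangle .$$
Thus Proposition 4.4 applies to the reversible matrix $\bar K=(K+D^{-1}K^TD)/2$, which has the same quadratic form as $K$.

If $\bar K(x,R)\ge0.9$, then $K(x,R)\ge0.8$. The proof of Theorem 4.2 therefore goes through with $C_i=\{h_i\ge0.8\}$. Lemma 2.1 and Section 4.4 do not use reversibility.
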